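\documentclass[UKenglish,envcountsect,envcountsame]{llncs}

\usepackage{amsmath,amssymb,booktabs}

\newtheorem{fact}[theorem]{Fact}
\newcommand{\MinOnes}{\ensuremath{p\text{-}\text{\normalfont\textsc{min-ones}}}}
\newcommand{\Rec}{\ensuremath{\text{\normalfont\textsc{recurrence}}}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Zq}{\mathbb Z_q}

\title{Shallow and Deep Parallel Search Trees:\\
  A Trichotomy for Boolean Min-Ones Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The branches of a bounded search tree can be explored in parallel,
  but its $k$ levels are processed one after the other. For some
  problems the tree can be replaced by a much shallower computation.
  We determine when this is possible for the problem of satisfying
  Boolean constraints from a finite language~$\Gamma$ with at most $k$
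  true variables. On a \textsc{crcw-pram} with work $f(k)\,n^{O(1)}$,
  the best time bound that depends only on~$k$ is $\Theta(1)$,
  $\Theta(\log k)$, or $\Theta(k)$, and two closure properties
  of~$\Gamma$ decide which. The upper bounds are deterministic and
  need work $2^{k^{O(1)}} n\log^2 n$. The lower bounds are
  unconditional and hold for randomized algorithms. In particular, the
  linear depth of the textbook search tree for min-ones 3-\textsc{sat}
  is optimal.

  The linear lower bound comes from a sharp trade-off between work and
  time. For fixed $c\ge2$, computing $k$ terms of a certain order-$c$
  recurrence given by tables of size~$q$ takes time $O(k)$ on one
  processor and time $O(\log k)$ with work $O(kq^c)$. We show that for
  $k\le \log q/(2\log\log q)$, work below $q^c/(\log q)^{k+1}$ forces
  time~$\Omega(k)$.
\end{abstract}

\section{Introduction}

Bounded search trees are the simplest source of fixed-parameter
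tractable (fpt) algorithms, and they invite parallelization. All nodes
of one level can be handled simultaneously, so a tree of depth~$k$
typically yields parallel time~$O(k)$. Bannach, Skambath, and
Tantau~\cite{BST19} showed that one can sometimes do better without
additional work. By branching on many disjoint structures at once, they
obtained \emph{shallow} search trees of depth $O(\log k)$, and they gave
a sufficient condition for this method to apply.

A sufficient condition leaves the main question open: \emph{Which
search trees can be made shallow?} When the method fails, another
method might succeed, or the problem might be inherently sequential. To
tell these cases apart, we need lower bounds that hold for all parallel
algorithms and that reach beyond~$\log k$.

We answer the question for a standard family of search tree problems.
For a finite set $\Gamma$ of Boolean relations, $\MinOnes(\Gamma)$ asks
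whether given constraints over~$\Gamma$ can be satisfied by setting at
most $k$ variables to true. The family contains vertex cover,
$d$-hitting set, min-ones $d$-\textsc{sat}, and the decoding of codes
with short parity checks. One search tree of depth~$k$ solves all of
them: Find a violated constraint and branch on which of its variables
becomes true next. Table~\ref{table:main} shows that the problems
nevertheless fall into three very different classes.

\begin{table}[t]
  \caption{The optimal parallel time for $\MinOnes(\Gamma)$, as a
    function of~$k$ alone, on a \textsc{crcw-pram} with work
    $f(k)\,n^{O(1)}$. The closure properties are given in
    Definition~\ref{def:closure}. Languages for which the all-false
    assignment is always a solution are omitted. Every entry is
    attained with work $2^{k^{O(1)}}n\log^2 n$. The constants in the
    lower bounds depend on the exponent of~$n$ in the work.}
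  \label{table:main}
  \centering
  \begin{tabular}{p{3.3cm}@{\quad}p{6.3cm}@{\quad}l}
    \toprule
    Relations in $\Gamma$ & Examples (of bounded arity) & Time \\
    \midrule
    all convex & vertex cover, hitting set, exact hitting set
      & $\Theta(1)$\\[2pt]
    all joinable,\newline not all convex
      & 2-\textsc{sat}, dual Horn clauses, linear equations modulo~2,
        and mixtures of these
      & $\Theta(\log k)$\\[2pt]
    not all joinable & 3-\textsc{sat}, Horn 3-\textsc{sat}
      & $\Theta(k)$\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph*{Our Contributions.}
The main result is the trichotomy of Table~\ref{table:main}, stated
formally as Theorem~\ref{thm:main}. It needs no complexity assumption,
and its lower bounds allow randomness, nonuniformity, and arbitrary
operations on machine words. The classes are unrelated to classical
hardness: The $\mathrm{NP}$-complete exact hitting set problem takes
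constant time, whereas Horn 3-\textsc{sat}, which is solvable in linear
sequential time, is as hard to parallelize as any problem in the
family.

On the algorithmic side, we identify the property that permits
logarithmic depth. For \emph{joinable} constraints, all reasons for
setting a variable to true can be traced back to single variables. The
search then takes place in a digraph of small out-degree and can be
shortened by doubling. This works even when there is only one violated
constraint at a time, so that there are no disjoint structures to
branch on.

The hardest part is the lower bound $\Omega(k)$, which must hold
however large the polynomial in the work is. We prove it first for
recurrences $v_i=x_i(v_{i-1}+v_{i-c})$, where $c\ge2$ is fixed and the
input consists of tables $x_1,\dots,x_k$ of size~$q$. Work $O(kq^c)$
suffices for time $O(\log k)$. With work below $q^c/(\log q)^{k+1}$,
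and for $k\le\log q/(2\log\log q)$, no algorithm beats \emph{a single
processor} by more than a constant factor
(Corollary~\ref{cor:threshold}). Thus the trade-off between work and
time that~\cite{BST19} observed among known algorithms can be inherent
in a problem, and it can have any prescribed integer exponent
$c\ge2$.

The results have two limitations. First, the linear lower bound covers
parameters up to order $\log n/\log\log n$. It does not exclude time
bounds that contain a factor~$\log n$, as those of the shallow search
trees in~\cite{BST19} do. Second, our algorithms for the first two
classes are work-efficient with respect to~$n$, but their dependence
on~$k$ does not compete with the best sequential algorithms.

\paragraph*{Related Work.}
Min-ones problems have been classified with respect to
approximation~\cite{KSTW01} and polynomial kernels~\cite{KW10}.
Marx~\cite{Marx05} classified the variant with exactly $k$ true
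variables. Our joinable relations satisfy a weakened form of one of the
two conditions that define his weakly separable relations.

The distinction between constant and parameter-dependent parallel time
was studied by Bannach, Stockhusen, and Tantau~\cite{BST15}. It also
appears in a classification of vertex deletion problems by quantifier
patterns~\cite{BCT24}. That $d$-hitting set takes constant time is
known~\cite{BT18,BST20}. The first row of Table~\ref{table:main} is an
easy consequence, and we use the reduction rule of~\cite{BST20} as a
subroutine.

Lower bounds on the \textsc{crcw-pram} by random restrictions go back
to Beame and H{\aa}stad~\cite{BH89}. The depth hierarchy
theorem~\cite{Hastad86} provides formulas that need time proportional
to their depth, but their number of true gates is unbounded, so they do
not give instances with small solutions. For following a path of
length~$k$, a series of papers~\cite{BIP98,COST16,Rossman18,Rossman24}
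established lower bounds up to $\Omega(\log k)$, which is optimal for
that problem. The lower bound in our second row is a reduction from
Rossman's result. For the third row we build on an idea from his lower
bound for cliques~\cite{Rossman08}: A shallow circuit is unlikely to
depend on all parts of a planted structure if that structure has many
copies in a random input. That principle does not distinguish between
different constant depths. Our new ingredient is a round-by-round
argument, including an analysis of concurrent writes, that turns it
into a linear bound on the time.

\paragraph*{Organization of This Paper.}
Section~\ref{sec:prelim} fixes the problems and the machine model.
Section~\ref{sec:upper} presents the algorithms,
Section~\ref{sec:rec} proves the lower bound for recurrences, and
Section~\ref{sec:lower} transfers it to min-ones problems.

\section{Preliminaries}\label{sec:prelim}

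We write $[t]=\{1,\dots,t\}$, and logarithms have base~2. A
\emph{language} $\Gamma$ is a finite set of nonempty Boolean relations,
and $d$ denotes its maximum arity. A \emph{constraint}~$C$ applies a
relation to a tuple of variables, which need not be distinct. Its set
of variables is~$V(C)$. We identify an assignment with its set of true
variables and a Boolean tuple with its set of 1-positions. A
\emph{solution} is a set that satisfies all constraints. The problem
$\MinOnes(\Gamma)$ asks whether an array of constraints over~$\Gamma$
has a solution of size at most~$k$, where we assume $k\ge2$. The input
length~$n$ is counted in words. We call $\Gamma$ \emph{trivial} if all
of its relations contain~$\emptyset$. In this case every instance has a
solution of size~0.

\begin{definition}\label{def:closure}
  A relation $R$ is \emph{convex} if $A,S\in R$ and
  $A\subseteq B\subseteq S$ imply $B\in R$. It is \emph{joinable} if
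  $A,\,B,\,A\cap B,\,S\in R$ and $A\cup B\subseteq S$ imply
  $A\cup B\in R$. A language has one of these properties if all of its
  relations do.
\end{definition}

Convex relations are joinable, and so are dual Horn relations, which
are closed under union. In the situation of the definition, $A\cup B$
is both the coordinatewise majority of $A,B,S$ and the symmetric
difference of $A,B,A\cap B$. Hence relations defined by 2-clauses or by
linear equations are joinable as well. The clause $y\wedge y'\to z$ is
not. Both properties pass from a relation to the satisfying subsets of
$V(C)$ for every constraint~$C$ that uses it.

Our model is the priority \textsc{crcw-pram}~\cite{JaJa92}. The
\emph{work}~$W$ counts the steps of all active processors. Words have
$O(\log(n+W))$ bits, each processor holds a constant number of words,
and the shared memory outside the input initially contains zeros. A
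\emph{randomized} algorithm always respects its time and work bounds
and errs with probability at most $1/10$. Any other constant below
$1/2$ changes time and work only by constant factors.

For the lower bounds we use a more generous model. A \emph{machine} of
word length~$w$ has $2^w$ processors and $2^w$ cells. Each processor
has a $w$-bit state, initially~0, and each cell has $w$ bits. A
\emph{round} has two \emph{phases}. In the read phase, every processor
reads one cell and changes its state. In the write phase, every
processor in a nonzero state may write to one cell, and among the
writers of a cell the one with the smallest number wins. The actions of
a processor are arbitrary functions of its number, the round, and its
state; the new state may also depend on the value read. The output is
the final content of a designated cell.

A computation of $T$ rounds has $2T+1$ \emph{moments}, namely the start
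and the ends of the phases. A \emph{register} is the state of a given
processor or the content of a given cell at a given moment, viewed as a
function of the input. The \emph{load} is the maximum number of nonzero
registers at one moment, taken over the inputs under consideration.
Once the input length, the parameter, and the random bits are fixed, an
algorithm with time~$T$ and work~$W$ is a machine with $T$ rounds and
load $O(n+W)$.

Circuits and formulas have \textsc{and} and \textsc{or} gates of
unbounded fan-in and free negations. The following simulation is
standard~\cite{SV84}.

\begin{fact}\label{fact:sim}
  All registers of a machine with $T$ rounds and word length~$w$ are
  computed from the initial registers by a circuit of depth $O(T)$ and
  size $T\cdot 2^{O(w)}$.
\end{fact}

Indeed, a bit of a new state is a disjunction over the possible pairs
of an old state and a value read. A bit of a cell is a disjunction over
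the possible winners and their states, and over the case that nobody
writes. Each of these cases can be tested in constant depth.

\section{Shallow Parallel Search Trees}\label{sec:upper}

Throughout this section, $\Gamma$ and hence $d$ are fixed. The search
tree from the introduction gives our first upper bound.

\begin{theorem}\label{thm:simple}
  For every language $\Gamma$, the problem $\MinOnes(\Gamma)$ can be
  solved deterministically in time $O(k)$ with work $O(k\,d^k n)$.
\end{theorem}
\begin{proof}
  Start with $X=\emptyset$. If $X$ is a solution, accept. Otherwise, if
  $|X|<k$, select a violated constraint~$C$ by a concurrent write and
  branch to $X\cup\{y\}$ for all $y\in V(C)\setminus X$. Every solution
  containing~$X$ contains one of these sets. Each node takes constant
  time and work~$O(n)$, and the nodes of a level are processed in
  parallel.
  \qed
\end{proof}

\subsection{Constant Time for Convex Languages}

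To save time, we want to make progress on all violated constraints at
once. The following lemma provides a small set of variables on which we
can branch for this purpose. Its reduction rule is that
of~\cite{BST20}. We include the proof because we need to process many
families together with little work.

\begin{lemma}\label{lem:kernel}
  Suppose we are given $m$ pairs, each consisting of a label of $O(1)$
  words and a set of at most $d$ variables. Let $\mathcal F_A$ be the
  family of sets with label~$A$. In constant time and with work
  $2^{k^{O(1)}}m\log^2m$ we can compute, for all occurring labels~$A$,
  sets $K(A)$ of at most $dk^d$ variables with the following property:
  If a set $S$ with $|S|\le k$ meets every member of~$\mathcal F_A$,
  then so does $S\cap K(A)$.
\end{lemma}
\begin{proof}
  Process each family in stages $i=d-1,\dots,0$, always discarding
  duplicates. Before stage~$i$, every set of size $i+1$ is contained in
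  at most $k^{d-i-1}$ members; this is true initially. Call a set $Y$
  of size~$i$ \emph{heavy} if it is contained in more than $k^{d-i}$
  members. Replace every member that contains a heavy set by one such
  set. Afterwards every set of size~$i$ is contained in at most
  $k^{d-i}$ members, as required for the next stage.

  Suppose that $|S|\le k$ and that $S$ meets all members before the
  stage. If $S$ misses~$Y$, then every member containing~$Y$ contains
  $Y\cup\{y\}$ for some $y\in S$. There are at most $k\cdot k^{d-i-1}$
  such members, so $Y$ is not heavy. Hence $S$ still meets all members
  after the stage. In the end at most $k^d$ members remain, and every
  original member contains one of them. Let $K(A)$ be their union.

  For the implementation, items with the same label and set elect a
  leader by writing to a cell addressed by this data. This removes
  duplicates, and it gives a name to each group of members that contain
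  a common~$Y$. Let $\theta=k^d+1$. There are $O(\theta^4\log^2m)$ maps
  of the form $u\mapsto(\alpha u\bmod p)\bmod\theta^2$ such that any
  set of at most $\theta$ numbers in $[m]$ is mapped injectively by one
  of them~\cite{FKS84}. For each of its at most $2^d$ groups and each
  map, a member marks the image of its array position in a block of
  $\theta^2$ cells. A group has more than $k^{d-i}$ members if, and only
  if, one of its blocks has more than $k^{d-i}$ marks. We test this in
  constant time by trying all tuples of cells of the block. At the end,
  a map without collisions moves the members of each family into one
  block.
  \qed
\end{proof}

From now on, small sets such as $K(A)$ are stored in arrays that may
contain blanks and repetitions. Given an array of $u$ variables, we can
test in constant time whether it contains a solution of size at
most~$k$. We try all tuples of at most $k$ entries, which takes work
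$(u+1)^k k^{O(1)}n$.

\begin{theorem}\label{thm:convex}
  If $\Gamma$ is convex, then $\MinOnes(\Gamma)$ can be solved
  deterministically in time $O(1)$ with work $2^{k^{O(1)}}n\log^2n$.
\end{theorem}
\begin{proof}
  Form a single family. It contains $V(C)\setminus A$ for every
  constraint~$C$ and every $A\subseteq V(C)$ that has no subset
  satisfying~$C$. Let $K$ be the set from Lemma~\ref{lem:kernel}. A
  solution $S$ with $|S|\le k$ meets every member of the family, so
  $S\cap K$ does too. Hence, for every~$C$, the set $S\cap K\cap V(C)$
  has a satisfying subset. It also has the satisfying superset
  $S\cap V(C)$. By convexity $S\cap K$ is a solution, and it suffices
  to search in~$K$.
  \qed
\end{proof}

\subsection{Logarithmic Time for Joinable Languages}

For a chain of implications $y_1\to y_2\to\cdots$, every repair causes
a new violation. The remedy is to compute the consequences of each
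single variable in advance and to compose them by doubling. In general
this fails, because several variables together may have consequences
that none of them has alone. Joinable constraints show this behaviour
too: In the equation $y_1+y_2+y_3+y_4=0$ modulo~2, three true variables
force the fourth. We prove that a constant amount of look-ahead from
each single variable is nevertheless enough.

\begin{theorem}\label{thm:joinable}
  If $\Gamma$ is joinable, then $\MinOnes(\Gamma)$ can be solved
  deterministically in time $O(\log k)$ with work
  $2^{k^{O(1)}}n\log^2n$.
\end{theorem}
\begin{proof}
  For every constraint $C$ and every $A\subseteq V(C)$ that
  violates~$C$, put $V(C)\setminus A$ into the family~$\mathcal F_A$.
  Every solution that contains~$A$ meets all members of~$\mathcal F_A$.
  Compute the sets $K(A)$ by Lemma~\ref{lem:kernel}, and let
  $K(A)=\emptyset$ for labels that do not occur. Define
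  \[
    \Psi(Z)=Z\cup\bigcup_{A\subseteq Z,\ |A|\le d}K(A)
    \qquad\text{and}\qquad r=2^{d(d+1)+1}.
  \]
  As $r$ is constant, the sets $N_0=\Psi^r(\emptyset)$ and
  $N(y)=\Psi^r(\{y\})$ have size $k^{O(1)}$. They can be computed for
  all variables~$y$ in constant time by table look-ups. Consider the
  digraph with arcs from $y$ to all elements of~$N(y)$. It has a loop
  at every vertex. With $\lceil\log k\rceil$ doubling steps and work
  $k^{O(k)}n$, we obtain an array~$U$ of length $k^{O(k)}$ that contains
  all variables within distance~$k$ of~$N_0$. The algorithm searches for
  a solution in~$U$. The bounds on time and work follow.

  For correctness, let $S$ be a solution with $|S|\le k$. Let $X$ be the
  set of variables reachable from $N_0\cap S$ by paths inside~$S$. Then
  $X\subseteq S\cap U$, and we show that $X$ is a solution. The operator
  $\Phi(Z)=S\cap\Psi(Z)$ on subsets of~$S$ is monotone and satisfies
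  $Z\subseteq\Phi(Z)$. By the definition of~$X$, we have
  $\Phi^r(\emptyset)\subseteq X$ and $\Phi^r(\{y\})\subseteq X$ for all
  $y\in X$.

  Fix a constraint $C$ and let $P=X\cap V(C)$. Call $\emptyset$ and the
  sets $\{y\}$ with $y\in P$ the \emph{seeds}. The sum of
  $|\Phi^i(Z)\cap V(C)|$ over all seeds~$Z$ is nondecreasing in~$i$ and
  at most $d(d+1)$. So there is a power of two~$i$ with $2i\le r$ such
  that, for every seed~$Z$,
  \[
    A_Z:=\Phi^i(Z)\cap V(C)=\Phi^{2i}(Z)\cap V(C)\subseteq P .
  \]
  Each $A_Z$ satisfies~$C$. Otherwise $V(C)\setminus A_Z$ would belong
  to $\mathcal F_{A_Z}$. Since $A_Z\subseteq S$, this set would contain
  an element of
  $S\cap K(A_Z)\subseteq\Phi^{i+1}(Z)\subseteq\Phi^{2i}(Z)$, contrary
  to the choice of~$i$.

  Call $Q\subseteq P$ \emph{closed} if $A_\emptyset\subseteq Q$ and
  $A_{\{y\}}\subseteq Q$ for all $y\in Q$. Unions and intersections of
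  closed sets are closed. Each $A_Z$ is closed, because $\Phi$ is
  monotone and $y\in\Phi^i(Z)$ implies
  $\Phi^i(\{y\})\subseteq\Phi^{2i}(Z)$. Since $y\in A_{\{y\}}$, every
  closed set is a union of one or more sets~$A_Z$.

  We show by induction on $|Q|$ that every closed set $Q$
  satisfies~$C$. If $Q$ is one of the sets~$A_Z$, we are done.
  Otherwise, a shortest representation of $Q$ as a union of such sets
  gives $Q=Q_1\cup Q_2$ for closed proper subsets $Q_1$ and~$Q_2$. By
  induction, $Q_1$, $Q_2$, and $Q_1\cap Q_2$ satisfy~$C$. So does the
  superset $S\cap V(C)$ of~$Q$. As $C$ is joinable, $Q$ satisfies~$C$.
  Finally, $P$ is closed, so $X$ satisfies~$C$.
  \qed
\end{proof}

\section{Inherently Sequential Recurrences}\label{sec:rec}

Doubling works because the consequences of all single variables fit
into a small table. We now study computations whose state consists of
$c$ values, so that the corresponding table is large.

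Fix $c\ge2$. An instance of $\Rec_c$ is a sequence
$x=(x_1,\dots,x_\ell)$ of tables $x_i\colon\Zq\to\Zq$. Its
\emph{trajectory} is given by $v_i=0$ for $i\le0$ and
\[
  v_i=x_i(v_{i-1}+v_{i-c})\qquad\text{for } i\in[\ell].
\]
The question is whether $v_\ell<q/2$, where
$\Zq=\{0,\dots,q-1\}$. For use in reductions, we allow any \emph{local
encoding} of the tables. This means that the initial content of each
cell depends on at most one table entry.

\begin{theorem}\label{thm:core}
  For every $c\ge2$ there is a constant $\kappa$ such that the
  following holds for all sufficiently large~$q$, all $T\ge1$, and
  $\ell=\kappa T$. Fix a local encoding of $\ell$ tables over~$\Zq$.
  Consider a probability distribution over machines with $T$ rounds,
  word length at most $\log^2q$, and load at most $q^c/(\log q)^\ell$.
  Then there is an instance of $\Rec_c$ on which the output is wrong
  with probability more than $1/10$.
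\end{theorem}

The proof takes up the next three subsections. We plant a random
trajectory in random tables by changing one entry per table. Leaving
out any one of these changes sends the trajectory elsewhere. In
contrast, we show that once the first $O(T)$ changes have been made,
no register notices more than a constant number of the others.

We use the following constants, all of which depend only on~$c$:
\begin{gather*}
  b=c^2,\qquad j=4c+1,\qquad z_0=0,\qquad z_{i+1}=(2c+1)(z_i+1+jb),\\
  s=z_{b(2c+1)}+b,\qquad h=s\,4^s,\qquad \Delta=(h+1)c .
\end{gather*}
The constant $\kappa$ is even and sufficiently large in terms of~$c$.
Let $W=q^c/(\log q)^\ell$. We may assume $W\ge1$, since otherwise all
registers vanish and the output is constant. Hence $\ell\le c\log q$.
Until the end of the proof, fix one machine with the stated bounds.

\subsection{Planted Trajectories}

Choose the tables $x$ and values $v_1,\dots,v_\ell\in\Zq$ uniformly and
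independently, and let $v_i=0$ for $i\le0$. The $i$th \emph{patch} is
the pair $\pi_i=(v_{i-1}+v_{i-c},\,v_i)$. \emph{Applying} it sets the
entry of $x_i$ at position $v_{i-1}+v_{i-c}$ to~$v_i$. For
$Y\subseteq[\ell]$, let $\pi_Y=(\pi_i)_{i\in Y}$, and let $x^Y$ result
from $x$ by applying these patches. The trajectory of $x^{[\ell]}$
is~$v$.

Two sets of indices are \emph{far} from each other if $|i-i'|>c$ for
all $i$ in the first and $i'$ in the second. Patches of pairwise far
sets are independent, since they involve disjoint sets of the~$v_i$.
The next lemma says that a set of patches carries more randomness than
just the values it writes.

\begin{lemma}\label{lem:spread}
  Let $B\subseteq[\ell]\setminus[c]$. Every value of $\pi_B$ has
  probability at most $q^{-|B|-\sigma}$, where we may take $\sigma=c$
  if $|B|\ge b$, and $\sigma=j$ if $B$ is a union of $j$ nonempty,
  pairwise far sets.
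\end{lemma}
\begin{proof}
  A value of $\pi_B$ prescribes $v_i$ and $v_{i-1}+v_{i-c}$ for all
  $i\in B$. The conditions on the $v_i$ hold with probability
  $q^{-|B|}$; condition on them. Let
  $B_1=\{i\in B: i-1\notin B\}$ and $B_c=\{i\in B: i-c\notin B\}$.
  Reveal the remaining values in increasing order of their indices. For
  $i\in B_1$, the condition on $v_{i-1}+v_{i-c}$ is decided when
  $v_{i-1}$ is revealed, and it holds with probability~$1/q$. So we may
  take $\sigma=|B_1|$. Revealing the values in decreasing order shows
  that we may also take $\sigma=|B_c|$.

  The number $|B_1|$ counts the maximal intervals of~$B$, which proves
  the second claim. If $|B|\ge c^2$ and $|B_1|<c$, then $B$ contains $c$
  consecutive indices. It thus meets every residue class modulo~$c$,
  and its least element in each class lies in~$B_c$. Hence
  $|B_c|\ge c$.
  \qed
\end{proof}

For a function $g$ on the subsets of an index set, an index $i$ is
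\emph{relevant} if $g(Y)\ne g(Y\cup\{i\})$ for some~$Y$. Let $X$ and
$B$ be disjoint subsets of~$[\ell]$. A tuple $F$ of registers is
\emph{full on $(X,B)$} if every $i\in B$ is relevant for the function
$Y\mapsto F(x^{X\cup Y})$ on the subsets of~$B$.

We want to show that full tuples are rare, even if the tuples to be
inspected are chosen after seeing the input. A \emph{selector of
mass~$M$} assigns to every sequence $z$ of tables nonnegative weights
$\omega_z(F)$ on the tuples $F$ of at most $j$ registers, with total
weight at most~$M$. It need not be efficiently computable. The next
lemma is a weighted form of the principle from~\cite{Rossman08}. It
rests on the following consequence of the switching lemma.

\begin{fact}[\cite{Hastad86,ODonnell14}]\label{fact:switch}
  Consider a circuit of depth $D$ with $G$ gates, and an integer
  $r\ge1$. Independently leave each input free with probability
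  $(10r)^{-D}$, and fix it to a random bit otherwise. With probability
  at least $1-G\,2^{-r}$, every gate then has a decision tree of depth
  at most~$r$.
\end{fact}

\begin{lemma}\label{lem:count}
  There is a number $\Lambda=(\log q)^{O(T)}$, with the hidden constant
  depending only on~$c$, such that the following holds. Let $X$ be far
  from $B$, let $1\le|B|\le h$, and let $Y\subseteq B$. Suppose that
  every value of $\pi_B$ has probability at most $q^{-|B|-\sigma}$.
  Then every selector of mass $M$ satisfies
  \[
    \mathbb E\Bigl[\;\sum_{F\text{ full on }(X,B)}
      \omega_{x^{X\cup Y}}(F)\Bigr]\le M\Lambda\,q^{-\sigma}.
  \]
\end{lemma}
\begin{proof}
  The patches $\pi_X$ are independent of $(x,\pi_B)$. Condition on them
  and regard their application as a part of the encoding and of the
  selector. The encoding stays local, so we may assume $X=\emptyset$.

  Let $x'$ be an independent copy of~$x$. Call a set $E$ of table
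  entries \emph{full for~$F$} if each $e\in E$ is relevant for the
  function that maps $E'\subseteq E$ to the value of $F$ after the
  entries in $E'$ have been copied from $x'$ into~$x$. Let $N_F$ be the
  number of full sets of size~$|B|$.

  By the assumption on~$\pi_B$, the expectation is at most
  $q^{-\sigma}$ times the quantity obtained by summing over all
  positions of the patches in~$B$ and averaging over uniformly random
  values for them. We may take these values from~$x'$. For fixed
  positions, exchange the entries of $x$ and $x'$ at the positions that
  belong to~$Y$. This preserves the distribution and fullness, and it
  turns $x^Y$ into~$x$. It therefore suffices to prove
  \begin{equation}\label{eq:count}
    \mathbb E\Bigl[\sum_F\omega_x(F)\,N_F\Bigr]\le M\Lambda .
  \end{equation}

  Generate $(x,x')$ by drawing two values for each entry~$e$ and then a
  random bit $\xi_e$ that decides which of them goes to~$x$. Fix the
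  drawn values. Flipping $\xi_e$ now copies entry $e$ from $x'$
  into~$x$. By Fact~\ref{fact:sim}, all registers are computed from
  $\xi$ by a circuit of depth $D=O(T)$ and size $2^{O(\log^2q)}$. Choose
  $r=O(\log^2q)$ such that the failure probability in
  Fact~\ref{fact:switch} is at most $(\ell q)^{-h}$. Independently
  of~$\xi$, declare each entry free with probability $p=(10r)^{-D}$,
  and fix the other bits as in~$\xi$. Let $N'_F$ count the full sets of
  size $|B|$ that consist of free entries. Given~$\xi$, its expectation
  is $p^{|B|}N_F$.

  If the restriction succeeds, every $F$ has a decision tree of depth
  at most $\rho=jr\log^2q$ on the free bits. Let $E$ be a full set of
  free entries, and let $E'\subsetneq E$. Consider the $2^{|E'|}$
  inputs that agree with $\xi$ outside~$E'$. On one of them the tree
  queries a bit in $E\setminus E'$, as otherwise these bits would not
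  be relevant. So $E$ can be built element by element with at most
  $2^h\rho$ choices per step, and $N'_F\le(2^h\rho)^h$. If the
  restriction fails, we still have $N'_F\le(\ell q)^h$. The weights
  always sum to at most~$M$, so~\eqref{eq:count} holds with
  $\Lambda=p^{-h}\bigl((2^h\rho)^h+1\bigr)=(\log q)^{O(T)}$.
  \qed
\end{proof}

For an input, a round, and a cell, list the processors that try to
write to the cell in increasing order. A \emph{front} is a nonempty
initial segment of such a list. We identify each processor in a front
with the register that holds its state just before this write phase.
Call the outcome $(x,v)$ \emph{good} if the following two statements
hold for all $B\subseteq[\ell]\setminus[c]$ with $|B|\le h$ and all
$X\subseteq[\ell]$ far from~$B$:
\begin{description}
\item[(G1)] If $|B|\ge b$, then no single register is full on $(X,B)$.
\item[(G2)] If $B$ is a union of $j$ nonempty, pairwise far sets, if
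  $Y\subseteq B$, and if $L$ is a front on input $x^{X\cup Y}$, then at
  most a fraction $q^{c-j}$ of the tuples in $L^j$ are full on $(X,B)$.
\end{description}

\begin{lemma}\label{lem:good}
  The outcome $(x,v)$ is good with probability at least $0.98$.
\end{lemma}
\begin{proof}
  There are at most $4^\ell$ triples $(X,B,Y)$ with $X\cap B=\emptyset$
  and $Y\subseteq B$. For~(G1), give weight~1 to every nonzero
  register. This selector has mass $(2T+1)W$. A register that is full
  on $(X,B)$ is nonzero on $x^{X\cup Y}$ for some $Y\subseteq B$. By
  Lemmas \ref{lem:spread} and~\ref{lem:count}, a given triple witnesses
  a violation with probability at most $(2T+1)W\Lambda/q^c$.

  For~(G2), let every front $L$ contribute weight $|L|^{-j}$ to each
  tuple in~$L^j$. There are at most $W$ fronts per round, so this
  selector has mass~$TW$. The expected weight of the full tuples is at
  most $TW\Lambda q^{-j}$. By Markov's inequality, it exceeds $q^{c-j}$
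  with probability at most $TW\Lambda/q^c$.

  Each of the two statements thus fails with probability at most
  $4^\ell(2T+1)\Lambda/(\log q)^\ell$. For $\log q\ge16$ this is at most
  $(2T+1)\Lambda/(\log q)^{\kappa T/2}$, which is below $0.01$ when
  $\kappa$ is large enough.
  \qed
\end{proof}

\subsection{Progress in a Single Phase}

Fix a good outcome. For a register $f$ and $c\le t\le\ell$, let
$\dep_t(f)$ be the set of relevant indices of the function
$Y\mapsto f(x^{[t]\cup Y})$ on the subsets of $[\ell]\setminus[t]$.

Statement (G1) does not bound the size of $\dep_t(f)$ directly, because
this set need not be far from~$[t]$. The danger comes from concurrent
writes. A cell could remain unwritten exactly when patch $t+1$ is
applied and, for each $i$ in a long interval, patch $i$ is applied only
together with patch $i+1$. Each writer would check just two patches,
yet the cell would depend on the whole interval. The next lemma
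excludes this. The idea is to group the writers by their behaviour and
to look at the largest groups first. If there were many of these, a
random sample of writers would reveal many patches that are far from
each other.

\begin{lemma}\label{lem:phase}
  If $|\dep_t(f)|<b$ for all registers $f$ at some moment, then
  $|\dep_t(f)|\le h$ for all registers $f$ at the next moment.
\end{lemma}
\begin{proof}
  Let $I=[\ell]\setminus[t]$ and regard registers as functions of
  $Y\subseteq I$. In a read phase, a processor has at most $2^b$
  possible states and therefore at most $2^b$ cells that it may read.
  Its new state has at most $b+b2^b\le h$ relevant indices.

  Now consider a write phase, and let $f$ be the new content of a cell.
  A \emph{certificate} for $Y^*\subseteq I$ is a set $Z\subseteq I$ such
  that $f(Y)=f(Y^*)$ whenever $Y$ agrees with $Y^*$ on~$Z$. We show that
  every $Y^*$ has a certificate of size at most~$s$.

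  Fix $Y^*$. The \emph{rivals} are the processors whose number is
  smaller than that of the winner at~$Y^*$. If nobody writes to the
  cell at~$Y^*$, all processors are rivals. The \emph{type} of a rival
  is the Boolean function of $Y$ that says whether it tries to write to
  the cell. Every type vanishes at $Y^*$ and has fewer than $b$ relevant
  indices. So there are at most $\ell^b2^{2^b}\le q^{1/4}$ types for
  large~$q$. If $\mu\ge1$ rivals have a given nonzero type, then
  $\mu\le W\le q^c$, since they all write on a common input. The
  \emph{level} of this type is
  $\lfloor2\log_q\mu\rfloor\in\{0,\dots,2c\}$.

  We build a set $Z\subseteq I$, starting with $Z=\emptyset$. Restrict
  each type to the sets that agree with $Y^*$ on~$Z$. The type is
  \emph{alive} if its restriction is not identically zero, and its
  \emph{support} is the set of relevant indices of the restriction. An
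  alive type has nonempty support because it vanishes at~$Y^*$. While
  some type is alive, let $\lambda$ be the highest level of an alive
  type. Choose an inclusion-maximal collection of alive types of
  level~$\lambda$ whose supports are far from each other and from
  $[t]\cup Z$.

  This collection has fewer than $j$ members. Otherwise, let
  $g_1,\dots,g_j$ be among them, let $B$ be the union of their
  supports, and let $X=[t]\cup(Y^*\cap Z)$. Then $X$ is far from~$B$,
  and $|B|\le jb\le h$. As the supports are disjoint, there is a
  $Y\subseteq B$ such that all rivals of these $j$ types try to write to
  the cell on input $x^{X\cup Y}$. The set $L$ of all rivals that try to
  do so on this input is a front. Only alive types occur in it, so
  $|L|\le q^{1/4}q^{(\lambda+1)/2}$. Each $g_i$ is the type of at least
  $q^{\lambda/2}$ members of~$L$. Hence the tuples whose $i$th entry has
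  type $g_i$ for every $i$ make up a fraction of at least $q^{-3j/4}$
  of~$L^j$. They are all full on $(X,B)$, since the state of a processor
  determines whether it writes to the cell. As $j>4c$, we have
  $q^{-3j/4}>q^{c-j}$, which contradicts~(G2).

  Now add to $Z$ all indices of $I$ within distance $c$ of $[t]\cup Z$
  or of a chosen support. The new size of $Z$ is at most
  $(2c+1)(|Z|+1+jb)$. By maximality of the collection, the support of
  every alive type of level~$\lambda$ loses an element. Types that are
  not alive never become alive again. So each level is eliminated within
  $b$ steps, and the process ends after at most $b(2c+1)$ steps with
  $|Z|\le s-b$. At this point, no rival writes to the cell at any $Y$
  that agrees with $Y^*$ on~$Z$. Add the relevant indices of the
  winner's state or, if there is no winner, those of the old content of
  the cell. The result is a certificate of size at most~$s$.

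  We finish with a standard argument, compare~\cite{Simon83}. Say that
  $f$ is sensitive to $i$ at $Y$ if toggling $i$ in $Y$ changes its
  value. At each $Y$, it is sensitive to at most $s$ indices. Let $i$ be
  relevant, say $f(Y)\ne f(Y\cup\{i\})$, and take certificates of size
  at most $s$ for both sets. Then $f$ is sensitive to $i$ at every set
  that agrees with $Y$ on their union. These sets form a fraction of at
  least $4^{-s}$ of all subsets of~$I$. By averaging, there are at most
  $s4^s=h$ relevant indices.
  \qed
\end{proof}

The bound $h$ is much larger than~$b$, but it is constant. The set
$\dep_t(f)$ must therefore have a gap shortly after~$t$, and beyond
this gap we can use~(G1).

\begin{lemma}\label{lem:gap}
  If $|\dep_t(f)|\le h$ and $t+\Delta\le\ell$, then
  $|\dep_{t+\Delta}(f)|<b$.
\end{lemma}
\begin{proof}
  Increasing $t$ restricts the function in the definition of
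  $\dep_t(f)$, so this set can only shrink. Split
  $\{t+1,\dots,t+\Delta\}$ into $h+1$ intervals of length~$c$. One of
  them, say $\{t'+1,\dots,t'+c\}$, misses $\dep_t(f)$. Then
  $B=\dep_{t'}(f)$ is far from $[t']$ and has at most $h$ elements.
  Moreover, $f$ is full on $([t'],B)$. By~(G1) we have $|B|<b$, and
  $\dep_{t+\Delta}(f)\subseteq B$.
  \qed
\end{proof}

\subsection{A Sharp Threshold for the Work}

\begin{proof}[of Theorem~\ref{thm:core}]
  Choose $i$ uniformly from $\{\ell/2+1,\dots,\ell\}$, independently of
  $(x,v)$. We compare the instances $x^{[\ell]}$ and
  $x^{[\ell]\setminus\{i\}}$.

  Suppose that the outcome is good. As the encoding is local, every
  initial register has $|\dep_c(f)|\le1<b$. Apply Lemmas
  \ref{lem:phase} and~\ref{lem:gap} to each of the $2T$ phases. The
  output register then has $|\dep_t(f)|<b$ for $t=c+2T\Delta$. For
  large~$\kappa$ we have $t\le\ell/2$ and $2b/\ell\le0.01$. If
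  $i\notin\dep_t(f)$, the two outputs are equal. Together with
  Lemma~\ref{lem:good}, this shows that they differ with probability at
  most~$0.03$.

  The correct answers differ much more often. Let $v'$ be the trajectory
  of $x^{[i-1]}$. Given $i$ and~$v$, the values $v'_i,\dots,v'_\ell$ are
  independent and uniform, since each is read from a new unpatched
  table. For each $m>i$, the position $v'_{m-1}+v'_{m-c}$ therefore
  equals the position of $\pi_m$ with probability~$1/q$. If this never
  happens, $v'$ is also the trajectory of $x^{[\ell]\setminus\{i\}}$.
  Exactly one of $v_\ell$ and $v'_\ell$ is below $q/2$ with probability
  at least~$4/9$. So the correct answers differ with probability at
  least $4/9-\ell/q\ge0.4$.

  Hence the error probabilities of the machine on the two instances sum
  to at least~$0.37$. This holds for every machine in the distribution,
  and the instances were chosen independently of the machine. By
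  averaging, some instance has error probability more than $1/10$.
  \qed
\end{proof}

The exponent $c$ in Theorem~\ref{thm:core} is optimal.

\begin{corollary}\label{cor:threshold}
  Fix $c\ge2$. The problem $\Rec_c$ with $k$ tables over $\Zq$ can be
  solved in time $O(k)$ with work $O(k)$, and in time $O(\log k)$ with
  work $O(kq^c)$. If $q$ is sufficiently large and
  $\kappa\le k\le\log q/(2\log\log q)$, then every randomized algorithm
  with time at most $k/\kappa$ has work at least $q^c/(\log q)^{k+1}$.
\end{corollary}
\begin{proof}
  One processor can follow the trajectory. Alternatively, tabulate the
  $k$ maps $(v_{i-c},\dots,v_{i-1})\mapsto(v_{i-c+1},\dots,v_i)$ on
  $\Zq^c$ and compose them along a balanced binary tree.

  For the lower bound, let $T=\lfloor k/\kappa\rfloor$ and
  $\ell=\kappa T$. Putting $k-\ell$ zero tables in front of $\ell$
  tables preserves the answer and is a local encoding. Suppose that the
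  work is below the stated bound. Since $(\log q)^k\le\sqrt q$, the load
  $O(kq+q^c/(\log q)^{k+1})$ is then at most $q^c/(\log q)^\ell$ for
  large~$q$. The word length is $O(\log q)$, which contradicts
  Theorem~\ref{thm:core}.
  \qed
\end{proof}

\section{Deep Parallel Search Trees}\label{sec:lower}

It remains to show that every failure of one of our closure properties
makes the problem hard. We first allow the constants 0 and~1 as
arguments of constraints. The use of the budget to simulate them is a
common device for min-ones problems, compare~\cite{KW10}.

\begin{lemma}\label{lem:const}
  Let $\Gamma$ be nontrivial. An instance with $m$ constraints that may
  use constants and with budget $k-1$ can be turned into an equivalent
  instance of $\MinOnes(\Gamma)$ with $(k+1)(m+1)$ constraints and
  budget~$k$. Each new constraint depends on at most one old constraint.
\end{lemma}
\begin{proof}
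  Replace the constant 1 by a new variable~$e$. Take $R\in\Gamma$ with
  $\emptyset\notin R$ and some $A\in R$. Add an $R$-constraint that has
  $e$ at the positions in $A$ and 0 elsewhere. It holds exactly when $e$
  is true. Now make $k+1$ copies of all constraints on the same
  variables, and replace 0 by a new variable $o_i$ in the $i$th copy.

  A solution of the old instance extends to the new one by adding~$e$.
  Conversely, a solution of size at most $k$ misses some~$o_i$. The
  $i$th copy shows that it contains~$e$ and that its at most $k-1$ old
  variables solve the old instance.
  \qed
\end{proof}

\subsection{Logarithmic Time Is Necessary Without Convexity}

A relation that is not convex can propagate a true value along a path.
This lets us apply Rossman's lower bound, which we state in the special
case that we need.

\begin{fact}[{\cite{Rossman18}, see \cite[Theorem~1.1]{Rossman24}}]\label{fact:pmm}
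  There is a $\gamma>0$ such that the following holds for every
  sufficiently large fixed~$\ell$, every fixed depth, and all
  sufficiently large~$q$. Formulas of this depth that compute the
  $(1,1)$-entry of the product of $\ell$ permutation matrices of
  dimension $q\times q$ have size at least $q^{\gamma\log\ell}$.
\end{fact}

\begin{theorem}\label{thm:lowerlog}
  Let $\Gamma$ be nontrivial and not convex. Every randomized algorithm
  for $\MinOnes(\Gamma)$ with work $f(k)\,n^{O(1)}$ and time at most
  $T(k)$ has $T(k)=\Omega(\log k)$.
\end{theorem}
\begin{proof}
  Take $R\in\Gamma$ and $A\subseteq B\subseteq S$ with $A,S\in R$ and
  $B\notin R$. Let $J(y,z)$ be the $R$-constraint with 1 on~$A$, with
  $y$ on $B\setminus A$, with $z$ on $S\setminus B$, and with 0
  elsewhere. It accepts $00$ and $11$ and rejects~$10$.

  Fix a large $k$ and let $\ell=k-2$. For permutations
  $\varphi_1,\dots,\varphi_\ell$ of $[q]$, form the constraints
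  $J(1,p_{0,1})$, $J(p_{i-1,u},p_{i,\varphi_i(u)})$ for all $i\in[\ell]$
  and $u\in[q]$, and $J(p_{\ell,u},0)$ for all $u\ne1$. Every solution
  contains the $\ell+1$ variables on the path that starts at~$p_{0,1}$.
  If the path ends at $p_{\ell,1}$, these variables form a solution.
  Otherwise there is none. Lemma~\ref{lem:const} yields an equivalent
  instance with parameter $k$ and length $O(k^2q)$. Its bits can be
  computed from the permutation matrices in constant depth and
  polynomial size.

  Let $q$ be large in terms of~$k$. By Fact~\ref{fact:sim}, each choice
  of the random bits gives a circuit of depth $O(T(k))$ and size
  $q^{O(1)}$, where the hidden constants do not depend on~$k$. There are
  at most $2^{q^3}$ inputs. By the Chernoff bound, we can choose
  $O(q^3)$ of these circuits such that at least three quarters of them
  are correct on each input. Combine them by an approximate majority
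  circuit of constant depth and polynomial size~\cite{Ajtai83}.
  Unfolding the result gives a formula of depth $O(T(k))$ and size
  $q^{O(T(k))}$. The claim follows from Fact~\ref{fact:pmm}.
  \qed
\end{proof}

\subsection{Linear Time Is Necessary Without Joinability}

A relation that is not joinable lets two variables together force a
third. Such constraints can evaluate a recurrence of any order~$c$ with
only about $q^2$ constraints per table. By choosing $c$ large, we
defeat any given polynomial bound on the work.

\begin{theorem}\label{thm:lowerlin}
  Let $\Gamma$ be nontrivial and not joinable. For every integer
  $a\ge1$ there is a $\delta>0$ such that the following holds for all
  sufficiently large~$n$ and all $k$ with
  $1/\delta\le k\le\delta\log n/\log\log n$. Every randomized algorithm
  that solves the instances of $\MinOnes(\Gamma)$ with length at most
  $n$ and parameter $k$ using work at most $n^a$ needs time more
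  than~$\delta k$.
\end{theorem}
\begin{proof}
  Take $R\in\Gamma$ and $A,B,A\cap B,S\in R$ with $A\cup B\subseteq S$
  and $A\cup B\notin R$. Let $H(y,y',z)$ be the $R$-constraint with 1 on
  $A\cap B$, with $y$ on $A\setminus B$, with $y'$ on $B\setminus A$,
  with $z$ on $S\setminus(A\cup B)$, and with 0 elsewhere. It accepts
  $000$, $100$, $010$, and~$111$, and it rejects~$110$. We can also
  express the implication $y\to z$. If $H$ accepts $011$, it is
  $H(y,1,z)$. Otherwise it is $H(z,y,y)$.

  Let $c=3a+2$ and take $\kappa$ from Theorem~\ref{thm:core}. Let
  $q=\lfloor n^{1/3}\rfloor$, $T=\lfloor k/(3\kappa)\rfloor$, and
  $\ell=\kappa T$. For small enough~$\delta$, the assumptions on $k$
  give
  \[
    T\ge\delta k\ge1,\qquad 2\ell+c\le k-1,\qquad(\log q)^\ell\le q .
  \]
  Given tables $x_1,\dots,x_\ell$, introduce variables $p_{i,u}$ for
  $1-c\le i\le\ell$ and $u\in\Zq$, with the intended meaning $v_i=u$.
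  Use the constraints $1\to p_{i,0}$ for $i\le0$ and $p_{\ell,u}\to0$
  for $u\ge q/2$. For all $i\in[\ell]$ and $u,u'\in\Zq$, add a variable
  $z_{i,u,u'}$ and the two constraints
  \[
    H(p_{i-1,u},\,p_{i-c,u'},\,z_{i,u,u'})
    \qquad\text{and}\qquad
    z_{i,u,u'}\to p_{i,\,x_i(u+u')} .
  \]
  Let $v$ be the trajectory. By induction on~$i$, every solution
  contains the $2\ell+c$ variables of the forms $p_{i,v_i}$ and
  $z_{i,v_{i-1},v_{i-c}}$. So there is no solution if $v_\ell\ge q/2$.
  If $v_\ell<q/2$, these variables form a solution: All implications
  hold, and every $H$-constraint sees one of $000$, $100$, $010$,
  and~$111$.

  Lemma~\ref{lem:const} yields an equivalent instance with parameter $k$
  and length $O(k\ell q^2)\le n$. Each of its cells depends on at most
  one table entry, so it is a local encoding of the tables. An algorithm
  with time at most $T$ and work at most $n^a$ has word length
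  $O(\log q)$ and load
  \[
    O(n^a)\le q^{3a+1}\le q^c/(\log q)^\ell
  \]
  for large~$n$. This contradicts Theorem~\ref{thm:core}.
  \qed
\end{proof}

Since $k$ may grow with~$n$, the theorem also restricts time bounds
that depend on~$n$. Taking $k$ of order $\log n/\log\log n$ shows, for
example, that work $k^{O(k)}n^{O(1)}$ does not suffice to solve these
problems in time $O(\log k\cdot\log^{1-\varepsilon}n)$ for any
$\varepsilon>0$.

\subsection{The Trichotomy}

\begin{theorem}\label{thm:main}
  Let $\Gamma$ be a finite set of nonempty Boolean relations, and let
  \[
    \tau(k)=
    \begin{cases}
      1 & \text{if $\Gamma$ is trivial or convex,}\\
      \log k & \text{if $\Gamma$ is joinable, but neither trivial nor convex,}\\
      k & \text{otherwise.}
    \end{cases}
  \]
  \begin{enumerate}
  \item A deterministic \textsc{crcw-pram} solves $\MinOnes(\Gamma)$ in
    time $O(\tau(k))$ with work $2^{k^{O(1)}}n\log^2n$.
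  \item Every randomized \textsc{crcw-pram} algorithm for
    $\MinOnes(\Gamma)$ with work $f(k)\,n^{O(1)}$ and time at most
    $T(k)$ has $T(k)=\Omega(\tau(k))$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For trivial languages we accept every instance. The remaining upper
  bounds are Theorems \ref{thm:convex}, \ref{thm:joinable},
  and~\ref{thm:simple}. The logarithmic lower bound is
  Theorem~\ref{thm:lowerlog}. For the linear one, let the work be at
  most $f(k)\,n^{a}$. For each fixed~$k$, this is at most $n^{a+1}$ for
  all large~$n$. Theorem~\ref{thm:lowerlin} with exponent $a+1$ gives
  $T(k)>\delta k$ for all $k\ge1/\delta$.
  \qed
\end{proof}

\section{Conclusion and Outlook}

For Boolean min-ones problems, we have determined how far the search
tree can be flattened. Only three depths occur, and each is reached
with work that is nearly linear in the input length. A larger
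polynomial improves the time by at most a constant factor. For a
recurrence of fixed order, in contrast, a specific polynomial separates
a constant speedup from an exponential one.

Three questions remain. First, can every joinable language be handled
in time $O(\log k)$ with work $2^{O(k)}n$? Second, our constant
$\delta$ decreases very quickly with the exponent~$a$ of the work. Is
the true time for min-ones 3-\textsc{sat} of order $k/a$? Third, search
trees for edge modification problems also create new obstructions while
repairing old ones. It would be interesting to know which of them admit
shallow versions and which can simulate recurrences.

\end{document}
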